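# Order-Optimal Linear Convergence of Strongly Convex Distributed Model Predictive Control under Heterogeneous Bounded Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— Shorinwa and Schwager proved that their distributed model predictive control method, SOD-MPC, converges linearly when the costs are smooth and strongly convex, there are no local constraints, and every message arrives before the next iteration. We extend the method and the theorem to networks in which each link has its own known bound on the age of its data. Within these bounds, messages may be delayed, reordered, or lost arbitrarily. The agents share a clock but never wait for one another. For strongly convex costs, affine couplings, and convex local constraints, we prove an explicit linear rate under quadratic growth of the dual gap. For smooth costs without local constraints, a tuned penalty gives a time constant that grows as the square root of the condition number. In this bound, each delay rescales only its own row of the coupling matrix, and the largest delay enters additively. In the same setting, the bound holds in mean square under random packet loss. Finally, we prove a worst-case lower bound for all distributed algorithms, on every connected network with any constant delays. It matches our time constant up to an absolute factor, provided the time constant is sufficiently large relative to the delays and information has not had time to cross the network.**

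***Index Terms*— distributed model predictive control, ADMM, communication delays, linear convergence, lower bounds.**

## I. Introduction

In distributed model predictive control (MPC), a group of agents must solve a coupled optimization problem within each sampling interval. The relevant measure of speed is therefore elapsed time, much of which is spent on communication. The links of a network can differ greatly in latency and reliability, and a synchronous method pays for the slowest link in every iteration.

Shorinwa and Schwager [1] introduced SOD-MPC, a form of the alternating direction method of multipliers (ADMM) in which each agent optimizes only its own inputs. Their main result [1, Theorem 3] is R-linear convergence of the inputs. It assumes synchronous communication, smooth and strongly convex costs, and no local state or input constraints. The resulting iteration bound grows at least linearly in the condition number $\kappa$ of the costs.

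Two improvements are known separately. Accelerated synchronous methods replace $\kappa$ by $\sqrt\kappa$, but their running time is multiplied by the largest delay. For consensus problems, an asynchronous method replaces the largest delay by a delay-weighted spectral gap, but it is not accelerated. We obtain both improvements at once, with a method that reduces to SOD-MPC when there are no delays.

### Contributions

We assume strongly convex costs, affine pairwise couplings, a common clock, and that each agent knows the delay bounds $d_e$ of its own links.

- Under quadratic growth of the dual gap, we prove an explicit linear rate for every penalty and every pattern of delays and losses within the bounds (Theorem 1). This covers input limits, state constraints, and ellipsoidal terminal sets, provided the costs and constraint functions are smooth and Slater's condition holds (Corollary 2).
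- For the problems treated in [1, Theorem 3], a tuned penalty gives the time constant
$$O\!\left(d_{\max}+\frac{\sqrt\kappa\,\|A\|}{\sigma_{\min}(J_d)}\right).$$
Here $A$ stacks the local coupling matrices, and $J_d$ is the coupling Jacobian with the rows of link $e$ divided by $2d_e-1$. The bound also holds in mean square for random delays with geometric tails (Corollary 1).
- No distributed algorithm improves this time constant by more than an absolute factor in the worst case (Theorem 2). This holds on every connected network, for time constants of at least $6\sqrt\kappa\,d_{\max}$, until the elapsed time approaches the time needed to cross the network.

## II. Related Works

The analysis in [1] is of the type developed for consensus ADMM by Shi et al. [2]. Giselsson and Boyd [3] obtained tight square-root rates for ADMM under smoothness, strong convexity, and a full row rank condition. For constrained or nonsmooth problems, linear convergence of synchronous dual and primal-dual methods follows from error bounds and related conditions [4]–[7].

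For smooth, strongly convex problems with affine constraint matrix $J$, the best synchronous methods need $O(\sqrt\kappa\,\sigma_{\max}(J)/\sigma_{\min}(J))$ rounds per constant-factor reduction of the error, and this is optimal [8], [9]. See [10], [11] for recent extensions. Restarted accelerated methods give square-root rates under quadratic growth [12]. When these methods wait for every link, each round takes time of order $d_{\max}$.

Linear rates under delays are proved in [13]–[15] using one delay bound for the whole network. These rates are not accelerated. The accelerated coordinate method of [16] also uses a single delay bound, which must be small enough. Bastianello et al. [17] prove local linear convergence of relaxed ADMM under random packet loss. Hatanaka et al. [18] use scattering variables to obtain asymptotic convergence under unequal constant delays.

The closest work is that of Even, Hendrikx, and Massoulié [19] on smooth, unconstrained consensus problems. Their time constant is at best of order $d_{\max}+\kappa/\lambda_2$, where $\lambda_2$ is the spectral gap of the Laplacian with edge weights $1/d_e$. On graphs of bounded degree, our bound is $O(d_{\max}+\sqrt{d_{\max}\kappa/\lambda_2})$. Accelerated gossip allows unequal activation rates [20], but each exchange uses current data from both endpoints. Zhang and Jaillet [21] update dual blocks with different fixed periods and prove sublinear rates. We are not aware of an earlier accelerated linear rate in terms of individual link delays.

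We use several known ideas. These are the Douglas–Rachford form of ADMM [22], running sums as protection against packet loss [23], virtual iterates [24], and Lyapunov functions with delay memory [25]. Comparing an iterate with an exponential average of its past is in the spirit of Zames–Falb multipliers [26]. Deducing exponential decay from summability is Datko's argument [27]. Our lower bound adapts the chain constructions of [8], [9] to unequal delays.

Section III fixes notation, and Section IV describes the problem and the links. Section V gives the algorithm and its convergence rate. Section VI states the lower bound, Section VII compares the bounds on examples, and Section VIII concludes. The longer proofs are in the Appendix.

## III. Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\operatorname{dist}$ for Euclidean distance. The smallest nonzero singular value of a matrix is denoted by $\sigma_{\min}$.

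**Definition 1** (Strong Convexity). *A function $f$ is $m_f$-strongly convex, with $m_f>0$, if $f-\frac{m_f}{2}\|\cdot\|^2$ is convex.*

**Definition 2** (Time Constant). *A nonnegative sequence converges R-linearly to zero with time constant $\tau$ if its $k$-th term is at most $C\exp(-k/\tau)$ for some constant $C$.*

We use three standard facts.

**Fact 1.** *The conjugate of a closed, proper, $m_f$-strongly convex function is finite and has a $1/m_f$-Lipschitz gradient.*

**Fact 2** ([28, Theorem 28.2]). *Suppose a convex program with real-valued functions has a finite optimal value and a feasible point at which all non-affine inequalities are strict. Then there are multipliers, nonnegative for the inequalities, for which the infimum of the Lagrangian equals the optimal value.*

**Fact 3** (Hoffman [29]). *For a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a fixed multiple of the norm of its constraint violation.*

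## IV. Problem Formulation

### Coupling Graph

The $N$ agents are the vertices of an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, and $\mathcal N_i$ is the set of neighbors of agent $i$. Eliminating the states, as in [1, Eq. (31)], gives the convex MPC problem

$$
\begin{aligned}
\underset{u}{\text{minimize}}\quad & F(u)=\sum_{i=1}^N F_i(u_i)\\
\text{subject to}\quad & u_i\in\mathcal U_i, && i\in\mathcal V,\\
& \phi_{ij}(u_i)=\phi_{ji}(u_j), && \{i,j\}\in\mathcal E,
\end{aligned}\tag{1}
$$

where $\phi_{ij}(u_i)=A_{ij}u_i+\eta_{ij}$. The set $\mathcal U_i$ collects the local constraints of agent $i$, and $\mathcal U=\prod_i\mathcal U_i$.

We stack the values $y_{ij}=\phi_{ij}(u_i)$ as $y=Au+\eta$, and assume $A\ne0$. For an edge $e=\{i,j\}$, we write $y_e=(y_{ij},y_{ji})$. Let $S$ exchange the two blocks of every edge, and let $P_\pm=(I\pm S)/2$. These are complementary orthogonal projections. The coupling constraints read $P_-y=0$, and their multipliers lie in $\mathcal Q=\operatorname{range}P_-$.

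**Assumption 1.** *Each $F_i$ is real-valued and $m_f$-strongly convex, and each $\mathcal U_i$ is closed and convex. Problem (1) has a solution $u^\star$ and an optimal multiplier for its coupling constraints.*

Put $y^\star=Au^\star+\eta$ and $m=m_f/\|A\|^2$, and define

$$
h(q)=\max_{u\in\mathcal U}\big\{F(u^\star)-F(u)-\langle q,A(u-u^\star)\rangle\big\}. \tag{2}
$$

This function is convex and nonnegative. By Fact 1, its gradient is $1/m$-Lipschitz. On $\mathcal Q$ it is the dual optimality gap, so the set of optimal multipliers is $\mathcal Q^\star=\{q\in\mathcal Q:h(q)=0\}$.

### Communication Links

Time is divided into ticks $k=0,1,\dots$. In each tick, an agent produces one output vector per neighbor. Its message contains the number of outputs produced so far and their sum. Let $t_{ij}(k)\in\{0,\dots,k\}$ be the count in the message from agent $j$ that agent $i$ uses in tick $k$. Synchronous communication corresponds to $t_{ij}(k)=k$.

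**Assumption 2.** *Each edge $e=\{i,j\}$ has a number $d_e\ge1$, known to its endpoints. One of the following holds throughout the network, in both directions of every edge.*

*(a) Bounded delays: $d_e$ is an integer, and $t_{ij}(k)$ is an arbitrary sequence with $t_{ij}(k)\ge k+1-d_e$.*

*(b) Random delays: for all $k\ge0$ and $l\ge1$,*
$$\Pr\big(t_{ij}(k+l)\le k\mid\mathcal F_k\big)\le(1-1/d_e)^{2l},$$
*where $\mathcal F_k$ is the history of all counts up to tick $k$.*

In case (a), all statements hold for each admissible sequence, and the expectation signs below can be ignored. Case (b) includes links that deliver each message by the next tick with probability $\pi_e$, independently, and otherwise lose it. For such links one can take $d_e=2/\pi_e$.

We set $n_e=2d_e-1$, and let $\Lambda$ be the diagonal matrix that multiplies the block of edge $e$ by $n_e$. It commutes with $P_\pm$. The largest values of $d_e$ and $n_e$ are $d_{\max}$ and $n_{\max}$.

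## V. Distributed Control

Fix a penalty $\rho>0$ and an arbitrary initial vector $w^0$. In tick $k$, agent $i$ computes the following, where $e=\{i,j\}$:

$$
w_{ij}^k=w_{ij}^0+\frac1{2n_e}\sum_{t<t_{ij}(k)}\big(v_{ji}^t-w_{ij}^t\big), \tag{3}
$$

$$
u_i^k=\underset{u_i\in\mathcal U_i}{\operatorname{argmin}}\ F_i(u_i)+\sum_{j\in\mathcal N_i}\frac{\rho}{2n_e}\big\|\phi_{ij}(u_i)-w_{ij}^k\big\|^2, \tag{4}
$$

$$
v_{ij}^k=2\phi_{ij}(u_i^k)-w_{ij}^k. \tag{5}
$$

Update (3) needs only the received sum and the agent's own stored partial sums. Every iterate satisfies the local constraints.

> **Algorithm 1: Delay-Weighted SOD-MPC**
>
> **Initialization:** choose $w^0$, and set all received counts and sums to zero.
>
> **for** $k=0,1,\dots$, each agent $i$ in parallel:
> 1. Compute $w_{ij}^k$ from (3) for each $j\in\mathcal N_i$.
> 2. Compute $u_i^k$ from (4) and $v_{ij}^k$ from (5).
> 3. Send $\big(k+1,\sum_{t\le k}v_{ij}^t\big)$ to each $j\in\mathcal N_i$, without waiting for a reply.

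Suppose every $d_e$ equals one, and write $w^k=c^k-q^k/\rho$ with $c^k=P_+w^k$. With $y^k=Au^k+\eta$, update (3) becomes
$$c^{k+1}=P_+y^k,\qquad q^{k+1}=q^k+\rho P_-y^k.$$
Together with (4), this is SOD-MPC [1, Eqs. (26) and (30)] with penalty $\rho/2$, up to a shift in the index of $u$.

**Remark 1** (Slow Agents). *An agent that needs several ticks to solve (4) can hold its counts fixed during that time. Its vectors $w$, $u$, and $v$ then stay constant. Its computing time thus increases $d_e$ only on its own links.*

### A. Convergence Analysis

We measure multiplier errors by the delay-weighted distance $\delta$, and the initial error by the distance to the set $\mathcal W^\star$:

$$
\delta(q)=\min_{q^\star\in\mathcal Q^\star}\|\Lambda(q-q^\star)\|,\qquad
\mathcal W^\star=\{y^\star-\Lambda q^\star/\rho:q^\star\in\mathcal Q^\star\}.
$$

**Assumption 3** (Dual Growth). *There are $\mu>0$ and $R\in(0,\infty]$ such that*
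$$
h(q)\ge\frac\mu2\,\delta(q)^2\quad\text{for all }q\in\mathcal Q\text{ with }\delta(q)\le R. \tag{6}
$$
*With bounded delays, $R\ge2\rho\operatorname{dist}(w^0,\mathcal W^\star)$. With random delays, $R=\infty$.*

Corollaries 1 and 2 verify this assumption. The rate is governed by

$$
T=\max\Big\{n_{\max},\ \frac\rho m,\ \frac1{\rho\mu}\Big\}. \tag{7}
$$

To construct a Lyapunov function, define

$$
p^k=y^k-w^k,\qquad r^k=\tfrac12(w^k-Sv^k),\qquad z^k=w^0-\Lambda^{-1}\sum_{t<k}r^t. \tag{8}
$$

The virtual iterate $z^k$ includes every residual produced so far, whether or not it has been delivered. By (3), $w_{ij}^k=z_{ij}^{t_{ij}(k)}$. We also use
$$\langle a,b\rangle_\circ=a^{\mathsf T}\Lambda^{-1}b,\qquad g(p)=h(\rho\Lambda^{-1}p)/\rho,$$
and write $\|\cdot\|_\circ$ for the corresponding norm.

For $l\ge1$, let $\omega_{e,l}=\mathbf 1\{l<d_e\}$ in case (a), and $\omega_{e,l}=(1-1/d_e)^l$ in case (b). Put $\Omega_{e,l}=\sum_{l'\ge l}\omega_{e,l'}$. In both cases,

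$$
\Pr\big(t_{ij}(k+l)\le k\mid\mathcal F_k\big)\le\omega_{e,l}^2,\qquad
\Omega_{e,1}=d_e-1,\qquad \Omega_{e,l}\le d_e\,\omega_{e,l}. \tag{9}
$$

Let $E_e^k=\mathbb E\|r_e^k\|^2/n_e$, with $E_e^k=0$ for $k<0$, and set

$$
M^k=\sum_{e}\frac1{n_e}\sum_{l\ge1}\Omega_{e,l}E_e^{k-l},\qquad
V^k=\mathbb E\operatorname{dist}(z^k,\mathcal W^\star)^2+M^k. \tag{10}
$$

In particular, $V^0=\operatorname{dist}(w^0,\mathcal W^\star)^2$.

**Lemma 1** (Descent under Delays). *Under Assumptions 1 and 2,*
$$
V^k-V^{k+1}\ge\mathbb E\Big[\frac{m_f}{\rho}\|u^k-u^\star\|^2+2g(p^k)+\|r^k\|_\circ^2\Big]. \tag{11}
$$

*Proof.* See Appendix A. □

**Lemma 2** (Summability). *Under Assumptions 1–3, for every $k_0\ge0$,*
$$
\sum_{k\ge k_0}V^k\le50\,T\,V^{k_0}. \tag{12}
$$

*Proof.* See Appendix B. □

**Theorem 1** (R-linear Convergence of $\{u^k\}$). *Let $\rho>0$. Under Assumptions 1–3, Algorithm 1 satisfies*
$$
\mathbb E\|u^k-u^\star\|^2\le\frac{\rho}{m_f}\exp\Big(1-\frac{k}{50T}\Big)\operatorname{dist}(w^0,\mathcal W^\star)^2 \tag{13}
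$$
*for all $k\ge0$, with $T$ given by (7). If $\rho=\sqrt{m/\mu}$, then $T=\max\{n_{\max},1/\sqrt{m\mu}\}$.*

*Proof.* Let $\tau=50T$ and $\Sigma^k=\sum_{t\ge k}V^t$. Lemma 2 gives
$$\Sigma^{k+1}=\Sigma^k-V^k\le(1-1/\tau)\Sigma^k,$$
and hence $\Sigma^k\le\tau\exp(-k/\tau)V^0$.

By Lemma 1, $V^k$ is nonincreasing. With $K=\lceil\tau\rceil$, it follows that $KV^{k+K-1}\le\Sigma^k$. Since $K-1\le\tau\le K$, we obtain $V^k\le\exp(1-k/\tau)V^0$ for $k\ge K-1$. For smaller $k$, the same bound follows from $V^k\le V^0$. Finally, (11) gives $\mathbb E\|u^k-u^\star\|^2\le\rho V^k/m_f$. □

### B. Verification of Dual Growth

Orient the edges arbitrarily, and define the coupling Jacobian by $(Ju)_e=A_{ij}u_i-A_{ji}u_j$. Let $J_d$ be $J$ with block row $e$ divided by $n_e$.

**Corollary 1** (No Local Constraints). *Let Assumptions 1 and 2 hold. Suppose there are no local constraints and each $\nabla F_i$ is $L_f$-Lipschitz, and put $\kappa=L_f/m_f$. Then (6) holds with $R=\infty$ and $\mu=\sigma_{\min}^2(J_d)/(2L_f)$. For $\rho=\sqrt{m/\mu}$, the bound (13) therefore holds from every $w^0$, with $T$ equal to*
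$$
T_\star=\max\Big\{n_{\max},\ \frac{\sqrt{2\kappa}\,\|A\|}{\sigma_{\min}(J_d)}\Big\}. \tag{14}
$$

*Proof.* Parametrize $q\in\mathcal Q$ by $q_{ij}=-q_{ji}=\lambda_e/n_e$. Then $A^{\mathsf T}q=J_d^{\mathsf T}\lambda$ and $\|\Lambda q\|^2=2\|\lambda\|^2$. The optimal multipliers correspond to the solutions of $\nabla F(u^\star)+J_d^{\mathsf T}\lambda=0$. Inserting the quadratic upper bound for $F$ at $u^\star$ into (2) gives
$$
h(q)\ge\frac{\|\nabla F(u^\star)+J_d^{\mathsf T}\lambda\|^2}{2L_f}
\ge\frac{\sigma_{\min}^2(J_d)}{4L_f}\,\delta(q)^2.\qquad\square
$$

**Corollary 2** (Local Constraints). *Suppose each $F_i$ is strongly convex with a Lipschitz gradient. Suppose each $\mathcal U_i$ is described by finitely many affine equations and convex inequalities with Lipschitz gradients. If (1) has a feasible point at which all non-affine inequalities are strict, then Assumption 1 holds, and for every finite $R$, (6) holds with some $\mu>0$. Under bounded delays, Algorithm 1 therefore converges R-linearly for every $\rho>0$ and every $w^0$.*

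*Proof.* See Appendix C. □

In Corollary 2, the constant $\mu$ depends on the problem data and on $R$, and we do not give it in closed form.

## VI. A Lower Bound for All Distributed Algorithms

We now let each link $e$ have the constant integer delay $d_e$, so a message sent in tick $t$ can be used from tick $t+d_e$. This is an instance of Assumption 2(a).

A *distributed algorithm* may perform arbitrary, possibly randomized, local computations and send messages of any size to neighbors. Each agent initially knows its own cost. It may also know the graph, the delays, and all coupling constraints. Let $X$ be the diameter of $\mathcal G$ when edge $e$ has length $d_e$.

**Theorem 2** (Lower Bound). *Fix a connected graph, integer delays $d_e\ge1$, a number $\kappa\ge1$, and $\tau\ge\sqrt\kappa\,d_{\max}$. There are two quadratic instances of (1) on this graph, without local constraints, with $m_f=1$, $L_f=\kappa$, $u^\star\ne0$, and $T_\star\le6\tau$, that have the following property. For every distributed algorithm and every tick $0\le k\le X-\tau$, the output on at least one of the instances satisfies*
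$$
\mathbb E\|u^k-u^\star\|^2\ge\frac1{17}\exp\Big(-\frac{2k}{\tau}\Big)\|u^\star\|^2. \tag{15}
$$

*Proof.* See Appendix D. □

Guaranteeing a relative squared error $\varepsilon$ thus takes at least
$$\min\Big\{\frac\tau2\log\frac1{17\varepsilon},\ X-\tau\Big\}$$
ticks. In this range, the coefficient of $\log(1/\varepsilon)$ given by Corollary 1 is optimal up to an absolute factor. Some restriction on $k$ is unavoidable, because after $X$ ticks every agent could know the entire problem.

## VII. Examples

We compare guarantees in the setting of Corollary 1. The comparisons concern orders of growth, since we have not optimized the constant 50.

### A. Synchronous Methods

Let $\bar J$ have the block rows $A_{ij}u_i+A_{ji}u_j$. The contraction factor in [1, Lemma 2] is $1/(1+\ell)$. Applying the arithmetic–geometric mean inequality to the first entry of [1, Eq. (35)] gives
$$
\frac1\ell\ge\frac{\kappa\,\sigma_{\max}(\bar J)}{\sigma_{\min}(J)}\ge\frac{\kappa\,\|A\|}{\sigma_{\min}(J)}.
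$$
The second inequality follows by applying $\bar J$ to vectors supported on one agent. We also have $\|A\|\le\sigma_{\max}(J)\le\sqrt2\|A\|$. The guaranteed time constants compare as follows.

| Method | Order of the time constant |
|---|---|
| SOD-MPC [1], waiting for all links | at least $d_{\max}\,\kappa\,\lVert A\rVert/\sigma_{\min}(J)$ |
| Accelerated methods [8], [9], waiting for all links | $d_{\max}\sqrt\kappa\,\lVert A\rVert/\sigma_{\min}(J)$ |
| Algorithm 1 | $d_{\max}+\sqrt\kappa\,\lVert A\rVert/\sigma_{\min}(J_d)$ |

Since $\sigma_{\min}(J_d)\ge\sigma_{\min}(J)/n_{\max}$, the last bound is never of larger order than the other two.

### B. Consensus and Platoons

For consensus constraints $u_i=u_j$ on a connected graph, $\|A\|^2$ is the largest degree. Let $\lambda_2$ be as in Section II. Since $n_e^2\le4d_{\max}d_e$, we have $\sigma_{\min}^2(J_d)\ge\lambda_2/(4d_{\max})$. This proves the comparison with [19] stated there.

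Now let the graph be a path. If $\sum_iu_i=0$, the Cauchy–Schwarz inequality gives
$$
\|u\|^2=\frac1N\sum_{i<j}\|u_i-u_j\|^2\le\frac N2\Big(\sum_en_e^2\Big)\|J_du\|^2.
$$
Hence $T_\star\le3\sqrt\kappa\,N d_{\rm rms}$, where $d_{\rm rms}$ is the root mean square of the delays. The accelerated synchronous guarantee is of order $\sqrt\kappa\,Nd_{\max}$.

Finally, give the path unit delays and add one link of delay $d$ between its ends. Let this link impose $u_1=u_N+b$, where $b$ is an additional input of agent $N$.

Suppose $\|J_d^{\mathsf T}\lambda\|\le1$. The $b$ component shows that the block of $\lambda$ on the new link has norm at most $2d-1$. That block contributes at most $\sqrt2$ in norm to the other components, so the path blocks of $\lambda$ together have norm $O(N)$. Therefore $T_\star=O(\sqrt\kappa\,(N+d))$, whereas the accelerated synchronous guarantee is of order $\sqrt\kappa\,Nd$.

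## VIII. Conclusion

Scaling the penalty and the update on each link by that link's delay extends SOD-MPC to networks with unequal delays and losses. Under strong convexity and dual quadratic growth, the resulting method converges linearly, including with local constraints. For smooth costs without local constraints, its tuned time constant is optimal up to an absolute factor in the range covered by Theorem 2.

The method requires a common clock and local delay bounds, and the best penalty depends on $m$ and $\mu$. For unbounded random delays, our proof requires global dual growth. We leave the removal of these requirements open.

## IX. Appendix

### A. Proof of Lemma 1

Since $Sy^\star=y^\star$, subtracting $y^\star$ from $\eta$, $w^k$, $v^k$, and $z^k$ leaves the recursions unchanged. In Appendices A and B we therefore take $y^\star=0$. Then $\mathcal W^\star=-\mathcal P^\star$, where $\mathcal P^\star=\Lambda\mathcal Q^\star/\rho$ is a closed convex subset of $\mathcal Q$, and

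$$
g(p)=\max_{u\in\mathcal U}\Big\{\frac{F(u^\star)-F(u)}{\rho}-\langle p,Au+\eta\rangle_\circ\Big\}. \tag{16}
$$

The optimality condition of (4) shows that $u^k$ attains this maximum for $p=p^k$. The projections $P_\pm$ are orthogonal in both inner products. At each tick the variables take finitely many values, so their expectations are finite.

*Step 1: An identity.* From $w^k=y^k-p^k$ and $v^k=y^k+p^k$, we get

$$
r^k=P_-y^k-P_+p^k,\qquad w^k-r^k=P_+y^k-P_-p^k. \tag{17}
$$

For every $s\in\mathcal Q$, orthogonality then gives
$$\langle s-p^k,y^k\rangle_\circ=\langle w^k-r^k+s,r^k\rangle_\circ.$$
Let $\xi^k=w^k-z^k$. Expanding $z^{k+1}=z^k-\Lambda^{-1}r^k$ yields

$$
2\langle s-p^k,y^k\rangle_\circ=\|z^k+s\|^2-\|z^{k+1}+s\|^2+\epsilon^k, \tag{18}
$$

where
$$\epsilon^k=\|\Lambda^{-1}r^k\|^2+2\langle\xi^k,r^k\rangle_\circ-2\|r^k\|_\circ^2$$
does not depend on $s$.

*Step 2: The delay error.* Define
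$$
\theta_e=\frac{d_e-1}{n_e},\qquad B_e^k=\frac1{n_e}\sum_{l\ge1}\omega_{e,l}E_e^{k-l},\qquad B^k=\sum_eB_e^k.
$$
Note that $0\le\theta_e<\frac12$ and $1/n_e=1-2\theta_e$. From (9) and (10),

$$
M^k-M^{k+1}=B^k-\sum_e\theta_eE_e^k,\qquad M^k\le d_{\max}B^k. \tag{19}
$$

By (3) and (8),
$$
\xi_{ij}^k=\frac1{n_e}\sum_{l=1}^k\mathbf 1\{t_{ij}(k)\le k-l\}\,r_{ij}^{k-l}.
$$
The residual $r^{k-l}$ is $\mathcal F_{k-l}$-measurable. By (9), the $l$-th term of the sum has mean square at most $\omega_{e,l}^2\,\mathbb E\|r_{ij}^{k-l}\|^2$. The Minkowski and Cauchy–Schwarz inequalities give
$$
\mathbb E\|\xi_{ij}^k\|^2\le\frac{d_e-1}{n_e^2}\sum_{l=1}^k\omega_{e,l}\,\mathbb E\|r_{ij}^{k-l}\|^2.
$$
Adding the two directions of the edge, we obtain

$$
\mathbb E\|\xi_e^k\|^2/n_e\le\theta_eB_e^k. \tag{20}
$$

Consequently,
$$2\,\mathbb E\langle\xi^k,r^k\rangle_\circ\le\sum_e2\sqrt{\theta_eB_e^kE_e^k}\le B^k+\sum_e\theta_eE_e^k.$$
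Also, $\mathbb E\|\Lambda^{-1}r^k\|^2=\sum_e(1-2\theta_e)E_e^k$ and $\mathbb E\|r^k\|_\circ^2=\sum_eE_e^k$. With (19), these give

$$
\mathbb E\,\epsilon^k\le M^k-M^{k+1}-\mathbb E\|r^k\|_\circ^2. \tag{21}
$$

*Step 3: Descent.* For $s\in\mathcal P^\star$, the point $u^\star$ minimizes $F(u)/\rho+\langle s,Au+\eta\rangle_\circ$ over $\mathcal U$. By (16) and strong convexity,
$$
\langle s-p^k,y^k\rangle_\circ
=g(p^k)+\frac{F(u^k)-F(u^\star)}\rho+\langle s,y^k\rangle_\circ
\ge g(p^k)+\frac{m_f}{2\rho}\|u^k-u^\star\|^2.
$$
In (18), choose $-s$ to be the point of $\mathcal W^\star$ nearest to $z^k$. Then $\|z^{k+1}+s\|\ge\operatorname{dist}(z^{k+1},\mathcal W^\star)$. Taking expectations and applying (21) proves (11). □

### B. Proof of Lemma 2

Lemma 1 controls the primal error directly. To control the multiplier, we show that it stays close to an exponential average of its past, and that this average has a small dual gap.

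Fix $k_0$, and put
$$V=V^{k_0},\qquad U=\sqrt{TV},\qquad \beta=\frac1{4T}\le\frac14.$$
For a sequence indexed by $k$, write $[\![x^k]\!]=\big(\sum_{k\ge k_0}\mathbb E\|x^k\|^2\big)^{1/2}$. This quantity satisfies the triangle inequality.

Decompose $z^k=c^k-s^k$, with $c^k=P_+z^k$ and $s^k=-P_-z^k$. Then

$$
\operatorname{dist}(z^k,\mathcal W^\star)^2=\|c^k\|^2+\operatorname{dist}(s^k,\mathcal P^\star)^2. \tag{22}
$$

*Step 1: Consequences of descent.* By (7), $\|y^k\|^2\le T(m_f/\rho)\|u^k-u^\star\|^2$ and $\|\cdot\|^2\le T\|\cdot\|_\circ^2$. Summing (11) therefore gives

$$
[\![y^k]\!]\le U,\qquad [\![r^k]\!]\le U,\qquad \sum_{k\ge k_0}2\,\mathbb E\,g(p^k)\le V. \tag{23}
$$

Summing (19) and using (11) again gives $\sum_{k\ge k_0}B^k\le M^{k_0}+V/2\le3V/2$. By (19) and (20),

$$
\sum_{k\ge k_0}M^k\le\tfrac32U^2,\qquad [\![\xi^k]\!]\le U. \tag{24}
$$

Let $\gamma^k=w^k-r^k-z^{k+1}=\xi^k-(I-\Lambda^{-1})r^k$. Equations (8) and (17) imply

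$$
P_+y^k=c^{k+1}+P_+\gamma^k,\qquad
P_-p^k=s^{k+1}-P_-\gamma^k,\qquad
P_+p^k=\Lambda(c^{k+1}-c^k). \tag{25}
$$

Since $\|I-\Lambda^{-1}\|\le1$, it follows that

$$
[\![\gamma^k]\!]\le2U,\qquad [\![c^{k+1}]\!]\le3U. \tag{26}
$$

*Step 2: The average.* Let $\bar p^{k_0}$ be the point of $\mathcal P^\star$ nearest to $s^{k_0}$, and define
$$\bar p^{k+1}=(1-\beta)\bar p^k+\beta p^k.$$
Convexity gives $g(\bar p^{k+1})-g(\bar p^k)\le\beta\big(g(p^k)-g(\bar p^k)\big)$. Since $g(\bar p^{k_0})=0$ and $g\ge0$,

$$
\sum_{k=k_0}^{K}\big(g(p^k)-g(\bar p^k)\big)\ge0\qquad\text{for every }K\ge k_0. \tag{27}
$$

Write $\bar s^k=P_-\bar p^k$, and define $a^k$ by $P_+\bar p^k=\beta\Lambda a^k$. By (25),
$$a^{k_0}=0,\qquad a^{k+1}=(1-\beta)a^k+c^{k+1}-c^k.$$
The vectors $b^k=c^k-a^k$ satisfy $b^{k+1}=(1-\beta)b^k+\beta c^k$ and $b^{k_0+1}=c^{k_0}$. Hence
$$
\|b^{k+1}\|^2=(1-\beta)\|b^k\|^2+\beta\|c^k\|^2-\beta(1-\beta)\|a^k\|^2.
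$$
Summing over $k>k_0$ gives $\beta(1-\beta)[\![a^k]\!]^2\le V+\beta[\![c^{k+1}]\!]^2$. Therefore

$$
[\![a^k]\!]^2\le\tfrac43(4+9)U^2\le(4.2\,U)^2. \tag{28}
$$

*Step 3: Distance from the average.* Put $f^k=s^k-\bar s^k$ and $x^k=s^{k+1}-\bar s^k$. Since $u^k$ attains the maximum in (16) at $p^k$,
$$
g(p^k)-g(\bar p^k)\le\langle\bar p^k-p^k,y^k\rangle_\circ
=\langle\bar s^k-p^k,y^k\rangle_\circ+\beta\langle a^k,y^k\rangle.
$$
Applying (18) with $s=\bar s^k$ gives

$$
2\big(g(p^k)-g(\bar p^k)\big)\le\|c^k\|^2-\|c^{k+1}\|^2+\|f^k\|^2-\|x^k\|^2+\epsilon^k+2\beta\langle a^k,y^k\rangle. \tag{29}
$$

By (25), $f^{k+1}=(1-\beta)x^k+\beta P_-\gamma^k$. Convexity of the squared norm then gives
$$
-\|x^k\|^2\le-\|f^{k+1}\|^2-\beta\|x^k\|^2+\beta\|\gamma^k\|^2.
$$
Insert this into (29), sum from $k_0$ to $K$, and take expectations. The left side is nonnegative by (27). By (21), the telescoping terms and the terms $\epsilon^k$ contribute at most
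$$\mathbb E\big(\|c^{k_0}\|^2+\|f^{k_0}\|^2\big)+M^{k_0}=V.$$
Letting $K\to\infty$, we obtain

$$
[\![x^k]\!]^2\le\frac V\beta+[\![\gamma^k]\!]^2+2[\![a^k]\!][\![y^k]\!]\le16.4\,U^2\le(4.05\,U)^2. \tag{30}
$$

*Step 4: Growth at the average.* By (6) and (7),

$$
\operatorname{dist}(s,\mathcal P^\star)^2\le2T g(s)\quad\text{if }s\in\mathcal Q\text{ and }\operatorname{dist}(s,\mathcal P^\star)\le R/\rho. \tag{31}
$$

We check that this applies to $\bar s^k$. With random delays, $R=\infty$. With bounded delays, all quantities are deterministic, and (25) gives
$$
\bar s^k=(1-\beta)^{k-k_0}\bar s^{k_0}+\sum_{t=k_0}^{k-1}\beta(1-\beta)^{k-1-t}\big(s^{t+1}-P_-\gamma^t\big).
$$
Here $\bar s^{k_0}\in\mathcal P^\star$, and each $s^{t+1}$ lies within $\sqrt V$ of $\mathcal P^\star$ by Lemma 1. The squares of the weights in the sum add up to at most $\beta$. Convexity of the distance and the Cauchy–Schwarz inequality give
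$$
\operatorname{dist}(\bar s^k,\mathcal P^\star)\le\sqrt V+\sqrt\beta\,[\![\gamma^k]\!]\le2\sqrt V\le2\sqrt{V^0}\le R/\rho,
$$
as required.

Since $h\ge0$ has a $1/m$-Lipschitz gradient, $\|\nabla h\|^2\le2h/m$. Together with the quadratic upper bound for $h$, this gives
$$\sqrt{2h(q')}\le\sqrt{2h(q)}+\|q'-q\|/\sqrt m.$$
In terms of $g$, and using $\rho/m\le T$,
$$
\sqrt{2g(\bar s^k)}\le\sqrt{2g(\bar p^k)}+\sqrt T\,\|\Lambda^{-1}P_+\bar p^k\|
=\sqrt{2g(\bar p^k)}+\beta\sqrt T\,\|a^k\|.
$$
Combining this with (31), (27), (23), and (28), we get

$$
[\![\operatorname{dist}(\bar s^k,\mathcal P^\star)]\!]\le U+\tfrac14[\![a^k]\!]\le2.05\,U. \tag{32}
$$

*Step 5: Summation.* By (30) and (32), $[\![\operatorname{dist}(s^{k+1},\mathcal P^\star)]\!]\le6.1\,U$. With (22), (24), and (26),
$$
\sum_{k\ge k_0}V^k\le V+\big(9+6.1^2+1.5\big)TV\le50\,TV.\qquad\square
$$

### C. Proof of Corollary 2

This is a standard error-bound argument based on Fact 3; compare [4], [12]. Write each local equation as two inequalities, so that $\mathcal U=\{u:H(u)\le0\}$. Feasibility and strong convexity give a solution $u^\star$, and Fact 2 gives optimal multipliers. Thus Assumption 1 holds, and the following linear system in $(q,\nu)$ is consistent:

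$$
q\in\mathcal Q,\quad \nu\ge0,\quad \langle\nu,H(u^\star)\rangle=0,\quad
\nabla F(u^\star)+A^{\mathsf T}q+\nabla H(u^\star)^{\mathsf T}\nu=0. \tag{33}
$$

By convexity, each of its solutions has $q\in\mathcal Q^\star$.

Take $q\in\mathcal Q$ with $h(q)\le1$. Applying Fact 2 to (2) gives $\nu\ge0$ such that $F(u^\star)-h(q)=\inf_u\mathcal L(u)$, where
$$
\mathcal L(u)=F(u)+\langle q,A(u-u^\star)\rangle+\langle\nu,H(u)\rangle.
$$
Let $\tilde u$ be the feasible point in the statement. The term involving $q$ vanishes at $\tilde u$, so
$$-\langle\nu,H(\tilde u)\rangle\le F(\tilde u)-F(u^\star)+1.$$
This bounds the multipliers of the non-affine inequalities independently of $q$. Hence $\nabla\mathcal L$ has a Lipschitz constant $L'$ independent of $q$.

A gradient step from $u^\star$ gives $\inf\mathcal L\le\mathcal L(u^\star)-\|\nabla\mathcal L(u^\star)\|^2/(2L')$. Equivalently,
$$
h(q)\ge-\langle\nu,H(u^\star)\rangle+\frac{\|\nabla\mathcal L(u^\star)\|^2}{2L'}.
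$$
Both terms on the right are nonnegative. Thus $(q,\nu)$ violates (33) by at most $h(q)+\sqrt{2L'h(q)}$. Since $h(q)\le1$, Fact 3 gives $\delta(q)^2\le Ch(q)$ for a constant $C$.

If instead $h(q)>1$ and $\delta(q)\le R$, then $\delta(q)^2\le R^2h(q)$. So (6) holds with $\mu=2/\max\{C,R^2\}$. Choosing $R\ge2\rho\operatorname{dist}(w^0,\mathcal W^\star)$ and applying Theorem 1 completes the proof. □

### D. Proof of Theorem 2

*Step 1: The instances.* Choose a shortest path of length $X$, and label its agents $0,\dots,K$. Let $d_i$ be the delay between agents $i-1$ and $i$, and put $X_i=d_1+\dots+d_i$, with $X_0=0$. For $1\le i\le K$, define
$$
\alpha_i=\frac{d_i}{\tau},\qquad \vartheta_i=\tanh\frac{\alpha_i}2,\qquad
\varepsilon_i=\sqrt{2\kappa}\,\sinh\frac{\alpha_i}2.
$$
Set $\vartheta_0=\vartheta_{K+1}=0$ and $\nu_i=\vartheta_i+\vartheta_{i+1}$.

Each agent has an input $u_i=(a_i,b_i)\in\mathbb R^2$ and the cost $\frac12a_i^2+\frac\kappa2b_i^2$. Agent 0 has the additional cost $-\zeta a_0$, and the two instances correspond to $\zeta=\pm1$. Writing $Y_i=a_i/\sqrt{\nu_i}$ on the path, impose
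$$
\sqrt{\vartheta_i}\,Y_{i-1}=\sqrt{\vartheta_i}\,Y_i+\varepsilon_ib_i,\qquad i=1,\dots,K.
$$
All other edges carry the trivial constraint $0=0$ and remain available for communication.

Since $\alpha_i\le1/\sqrt\kappa\le1$ and $\sinh x\le1.05x$ on $[0,\frac12]$, we have $\varepsilon_i\le1$. Each agent's block of $A$ therefore has squared Frobenius norm at most 2, so $\|A\|\le\sqrt2$.

In the nonzero rows of $J_d$, the columns of $b_1,\dots,b_K$ form a diagonal matrix. Hence
$$
\sigma_{\min}(J_d)\ge\min_i\frac{\varepsilon_i}{2d_i}\ge\frac{\sqrt{2\kappa}}{4\tau}.
$$
Together with $n_{\max}\le2\tau$, this gives $T_\star\le4\sqrt2\,\tau\le6\tau$.

*Step 2: The solution.* At the optimum, $b_0$ and all inputs off the path vanish. Eliminating $b_1,\dots,b_K$ leaves the objective
$$
\frac12\sum_{i=1}^K\Big[\vartheta_i\big(Y_{i-1}^2+Y_i^2\big)+\frac{(Y_{i-1}-Y_i)^2}{\sinh\alpha_i}\Big]-\zeta\sqrt{\nu_0}\,Y_0.
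$$
An edge with parameter $\alpha$ joining $i$ to $i'$ contributes $(Y_i\cosh\alpha-Y_{i'})/\sinh\alpha$ to the derivative with respect to $Y_i$. Consider
$$
Y_i=\zeta C\cosh\frac{X-X_i}{\tau},\qquad C=\frac{\sqrt{\nu_0}}{\sinh(X/\tau)}.
$$
At this point, the edge to $i+1$ contributes $\zeta C\sinh((X-X_i)/\tau)$, and the edge to $i-1$ contributes the negative of this value. The derivative thus vanishes at interior agents and at agent $K$. At agent 0 it vanishes by the choice of $C$. So this point is the solution, and $u^\star$ changes sign with $\zeta$.

Optimality along the line through $u^\star$ gives $\sum_i\big((a_i^\star)^2+\kappa(b_i^\star)^2\big)=\zeta a_0^\star$. With $G=\frac14C^2\exp(2X/\tau)$, it follows that

$$
\|u^\star\|^2\le\zeta a_0^\star=C^2\sinh\frac X\tau\cosh\frac X\tau\le G. \tag{34}
$$

For $i\ge1$, we have $(a_i^\star)^2\ge\vartheta_iG\exp(-2X_i/\tau)$. Since $\alpha_i\le1$,
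$$
\vartheta_i=\frac{\exp(2\alpha_i)-1}{(\exp(\alpha_i)+1)^2}\ge\frac{\exp(2\alpha_i)-1}{14}.
$$
Hence
$$(a_i^\star)^2\ge\frac G{14}\big(\exp(-2X_{i-1}/\tau)-\exp(-2X_i/\tau)\big).$$
For $0\le k\le X-\tau$, summing over the agents with $X_i>k$ gives

$$
\sum_{i:X_i>k}(a_i^\star)^2\ge\frac G{14}\big(\exp(-2k/\tau)-\exp(-2X/\tau)\big)\ge\frac G{17}\exp(-2k/\tau). \tag{35}
$$

*Step 3: Information.* The two instances differ only at agent 0. The path is a shortest path, so information from agent 0 cannot reach agent $i$ before tick $X_i$. If $X_i>k$, the output of agent $i$ in tick $k$ therefore has the same distribution in both instances.

For every real $a$, the average of $(a-a_i^\star)^2$ and $(a+a_i^\star)^2$ is at least $(a_i^\star)^2$. Thus the expected squared error, averaged over the two instances, is at least the left side of (35). Together with (34), this proves (15). □
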